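# Minimum Ratio Spanning Trees in Expected Linear Time for Polynomially Bounded Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of the $m$ edges of a connected graph carries two integer weights $c_e$ and $d_e$, of either sign and of absolute value at most $M$, and $d(T)>0$ for every spanning tree $T$. The minimum ratio spanning tree problem asks for a tree that minimizes $c(T)/d(T)$. Dinkelbach's algorithm, binary search and parametric search solve it with a logarithmic number of minimum spanning tree computations. We give a randomized algorithm that always returns an exact optimum and takes expected time $\mathrm O(m\log(mM)/\log m)$ on a random access machine with words of $\Theta(\log(mM))$ bits. When $M$ is bounded by a polynomial in $m$, the expected time is $\mathrm O(m)$ on every graph, which is optimal. The same bound holds for linear programming over the spanning tree polytope with one additional constraint and integer data.

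## 1 Minimum Ratio Spanning Tree Problems

A ratio such as cost per unit of return is usually minimized by solving a sequence of problems with linear objectives. It is natural to ask how much more the ratio problem must cost than one linear problem. Spanning trees have been a standard test case for this question since the work of Chandrasekaran [1].

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m\ge 2$ edges. Loops and parallel edges are allowed. For $w\in\mathbb R^E$ and $X\subseteq E$, write $w(X)=\sum_{e\in X}w_e$. Given $c,d\in\mathbb Z^E$, the problem is

$$\text{FP:}\quad\text{minimize } \frac{c(T)}{d(T)}\quad\text{subject to } T \text{ is a spanning tree of } G.$$

We assume that $d(T)>0$ for every spanning tree, although single edges may have negative weights. Put $M=\max\{\max_e|c_e|,\max_e|d_e|,1\}$. The associated linear problem is

$$\text{Q}(\lambda)\text{:}\quad\text{minimize } c(T)-\lambda d(T)\quad\text{subject to } T \text{ is a spanning tree of } G.$$

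Its optimal value $z(\lambda)$ is a concave, piecewise linear and strictly decreasing function of $\lambda$. The root $\lambda^*\in[-nM,nM]$ of $z$ is the optimal value of FP, and every optimal tree for $\mathrm Q(\lambda^*)$ solves FP. The algorithm of Karger, Klein and Tarjan [12] solves one problem $\mathrm Q(\lambda)$ in expected time $\mathrm O(m)$, using only comparisons of edge weights.

Matsui, Saruwatari and Shigeno [13] proved that Dinkelbach's algorithm [6] solves $\mathrm O(\log(mM))$ linear problems, and took spanning trees as their first application. Together with [12], this gives expected time $\mathrm O(m\log(mM))$. Iteration bounds independent of $M$ were obtained by Radzik [18] and, for an accelerated method, by Dadush, Koh, Natura and Végh [4]. Megiddo's parametric search [14, 15], with Cole's refinement [3], solves $\mathrm O(\log m)$ linear problems and takes expected time $\mathrm O(m\log m)$.

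Linear time has been reached in special cases. Fernández-Baca and Slutzki [9] obtained it for planar graphs and other families with small separators. Fernández-Baca, Slutzki and Eppstein [10] obtained it for dense graphs. Eppstein and Hirschberg [8] obtained it for the analogous problem on a uniform matroid. For general graphs we know of no published bound below $\mathrm O(m\log m)$, even with polynomially bounded weights.

We prove that FP can be solved exactly in expected time

$$\mathrm O\!\left(m\,\frac{\log(mM)}{\log m}\right).$$

The machine has words of $\Theta(\log(mM))$ bits. Arithmetic, including integer division, and the generation of a random word take unit time. The result improves the bound obtained from [13] by a factor $\log m$ for every $M$. For $M\le m^{\mathrm O(1)}$, it shows that a minimum ratio spanning tree costs the same as a minimum spanning tree, up to a constant factor.

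The analysis in [13] finds a quantity that is halved in each iteration. Our iterations take linear time and gain a factor $m^{\Omega(1)}$. Each one estimates $z$ at $m^{\Omega(1)}$ points of the current interval and then solves a constant number of linear problems exactly.

The difficulty is the accuracy required of the estimates. Their error must be small compared with the amount by which $z$ bends in the interval. This amount may be tiny compared with the edge weights, and it may come from a single exchange of two edges, which direct sampling would miss. We show that exchanges with a given gain can be counted, with small error, inside narrow bands of nearly equal $d_e$. This reduces the task to a constant number of instances with few distinct weights. In those instances we can contract and delete edges until sampling is accurate enough.

Several ingredients are known. The sampling step is a version of the estimator of Chazelle, Rubinfeld and Trevisan [2]. The contraction step is in the spirit of Eppstein's offline algorithm [7], and shifted partitions were used by Hochbaum and Maass [11]. Orlin and Ahuja [17] used approximate evaluations in a parameter search. Our measure of progress is familiar from the sandwich algorithm [20]. Lemma 1 and the submodular inequality in Lemma 3 are standard in matroid theory and discrete convex analysis [16].

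## 2 Description of the Algorithm

Number the edges once and for all. Under weights $w$, an edge *precedes* another if its weight is smaller, or if the weights are equal and its number is smaller. An edge set *spans* $e$ if it connects the ends of $e$. Let $T(w)$ be the set of edges that are not spanned by the edges preceding them. This is the minimum spanning tree found by the greedy algorithm, and we denote its weight by $F(w)$.

Put $T_\lambda=T(c-\lambda d)$. Since $-d(T_\lambda)$ is a supergradient of $z$ at $\lambda$, the value $d(T_\lambda)$ is nondecreasing in $\lambda$. The *gap* of an interval $[l,u]$ is

$$\mu(l,u)=(u-l)\bigl(d(T_u)-d(T_l)\bigr).$$

Let $q$ be the largest power of two with $q^{220}\le m$, and put $k=q^4$. We assume that $m$ exceeds a sufficiently large absolute constant, since for bounded $m$ the claimed running time follows from [13]. In particular, $q\ge64$ and $k^{55}\le m\le k^{110}$.

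**Algorithm SEARCH**

**Step 1:** Set $u=nM+1$ and $l=-u$.

**Step 2:** Compute $T_l$, $T_u$ and $\mu=\mu(l,u)$. If $\mu<1/(4M^2)$, output whichever of the two trees has the smaller ratio and stop.

**Step 3:** Put $\lambda_j=l+j(u-l)/q$ and $\Delta=\mu/q^2$. Compute estimates $\tilde z_j$ of $z(\lambda_j)$ for $j=0,\dots,q$, as described below.

**Step 4:** Let $j_1$ be the least $j$ with $\tilde z_j\le\Delta$, and let $j_2$ be the greatest $j$ with $\tilde z_j\ge-\Delta$. If either does not exist, go to Step 2. Solve $\mathrm Q(\lambda_j)$ for each $j\in\{0,q,j_1\pm1,j_2\pm1\}$ with $0\le j\le q$. Among these points, let $l'$ be the largest with $z(l')\ge0$ and $u'$ the smallest with $z(u')<0$.

**Step 5:** If $\mu(l',u')\le 8\mu/q$, replace $[l,u]$ by $[l',u']$. Go to Step 2.

To describe the estimates, fix a vector $a\in\mathbb R^E$ and put $T=T(a)$. The *regret* of a perturbation $v\in\mathbb R^E$ is

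$$R(v)=(a+v)(T)-F(a+v).$$

For $j\le q/2$ we take $a=c-ld$, $b=-(u-l)d$ and $s=j/q$. For $j>q/2$ we take $a=c-ud$, $b=(u-l)d$ and $s=1-j/q$. In both cases

$$z(\lambda_j)=(a+sb)(T)-R(sb),\qquad s\in S:=\{0,\ 1/k,\ 2/k,\ \dots,\ 1/2\}.$$

Moreover, $R(b)\le b(T)-b(T(a+b))=\mu$, because $T$ is optimal for $a$. Thus Step 3 consists of two instances of the following task: given $a$, $b$ and $\mu\ge R(b)$, estimate $R(sb)$ for all $s\in S$.

For this task we multiply $a$, $b$ and $\mu$ by a common integer, so that $a$ and $b$ are integral and $\mu\ge k^{113}$. We then round $\mu$ up to a power of two. The estimates are scaled back at the end.

We use one operation on graphs. Suppose that $E$ is partitioned into classes. For a class $J$, let $G_J$ be obtained from $G$ by contracting $T\setminus J$ and deleting all other edges outside $J$. To *split* $G$ along the partition is to glue the graphs $G_J$ together at their nodes that contain a fixed root of $G$.

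The split graph again has edge set $E$. Its spanning trees are the unions of spanning trees of the graphs $G_J$, and $T$ is still its greedy tree for $a$ (see Lemma 1(iii)). Its regret is therefore the sum of the regrets of the graphs $G_J$. This regret does not change when a constant is added to $a$, or to $v$, on one class.

Splitting takes expected time $\mathrm O(m)$. The classes will be given by integer keys, and equal keys can be grouped by hashing in expected linear time [5]. Traverse $T$ depth first. For each class $J$, keep a stack of the edges of $T\cap J$ on the path from the root to the current node. The top of this stack names the node of $G_J$ that contains the current node, and an empty stack names the root. This determines both ends of every edge in the split graph.

Let $\chi$ be the incidence vector of $E\setminus T$. Adding $\eta\chi$ to the weights charges a penalty $\eta$ for each edge that enters the tree.

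**Procedure ESTIMATE**

For each $i=0,1,\dots,110$, put $h=\mu/k^i$ and $\theta=kh$, and perform the following two steps on the original graph.

**Step E1:** Choose $\xi$ uniformly from $\{0,\dots,\theta-1\}$. Partition $E$ into *bands* according to the key $\lfloor(b_e-\xi)/\theta\rfloor$. Let $G'$ be the split graph, and put $b'_e=(b_e-\xi)\bmod\theta$.

**Step E2:** Call NARROW on $(G',a,b',\theta)$, once with $\eta=h/k$ and once with $\eta=h$. For $s\in S$, let $D_i(s)$ be the first result minus the second.

Return $\sum_iD_i(s)$ for each $s\in S$.

The procedure NARROW receives an instance $(G,a,b,\theta)$ with $0\le b_e<\theta$ for all $e$, and estimates $R(sb+\eta\chi)$ for all $s\in S$. In every call, $\theta$ is a power of two that is divisible by $k^4$.

**Procedure NARROW**

**Step N1:** Choose $\xi$ uniformly from $\{0,\dots,k\theta-1\}$. Partition $E$ into *slabs* according to the key $\lfloor(a_e-\xi)/(k\theta)\rfloor$. Split the graph along the slabs, and replace $a_e$ by $(a_e-\xi)\bmod k\theta$.

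**Step N2:** Round the entries of $a$ and $b$ down to multiples of $\varepsilon=\theta/k^3$, obtaining $\bar a$ and $\bar b$. Define $w^s=\bar a+s\bar b+\eta\chi$. The *type* of an edge $e$ is the pair $(w^0_e,w^1_e)$.

**Step N3:** Compute $\hat T=T(w^1)$. If $\hat T=T$, return $0$ for every $s$. Otherwise, mark the ends of the edges of $T\triangle\hat T$. Call an edge of the forest $T\cap\hat T$ *pendant* if one of the two components created by its removal has no marked node. The other edges of $T\cap\hat T$ form a forest whose leaves are marked. Cut this forest into paths at its marked nodes and at its nodes of degree at least three.

**Step N4:** Let $A$ consist of the pendant edges and, on each path, all edges except the highest numbered one of each type. Contract $A$. From the remaining edges of each type, keep only a maximal forest. Call the resulting graph $K$, and let $m'$ be its number of edges.

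**Step N5:** Put $W=2k\theta$ and $L=k^{18}$. The *volume* of a node set is the sum of its degrees in $K$. For each $s\in S$, perform $L^2$ independent trials of the following kind.

- Choose $\tau$ uniformly from $\{0,\dots,W-1\}$, and choose one of the $2m'$ edge ends of $K$ uniformly.
- Explore the component of the chosen node in the subgraph of $K$ formed by the edges with $w^s_e\le\tau$.
- If the volume of the reached nodes exceeds $L$, stop and record $0$. Otherwise record $1$ with probability equal to the reciprocal of the volume, and record $0$ with the remaining probability.

With $Y_s$ the average of the recorded values, return $w^s(T\setminus A)-W(2m'Y_s-1)$.

The vectors $w^s$ for $0<s<1$ are never written out. Their entries are computed when a trial needs them.

## 3 Analysis of the Algorithm

We use two expressions for the regret. The first is

$$R(v+\eta\chi)=\max_{T'}\bigl\{(a+v)(T)-(a+v)(T')-\eta\,|T'\setminus T|\bigr\},\tag{1}$$

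where $T'$ ranges over the spanning trees. It shows that $R$ is convex and nonnegative, that it vanishes on constant vectors, and that $R(sb+\eta\chi)\le R(b)$ for $0\le s\le1$ and $\eta\ge0$.

Let $\operatorname{rank}(X)$ be the size of a maximal forest in $X$, and put $\delta(X)=\operatorname{rank}(X)-|T\cap X|$. The function $\delta$ is nonnegative and submodular. A minimum spanning tree for $w$ contains a maximal forest of every set $\{e:w_e\le\tau\}$. Hence

$$R(v)=\int_{-\infty}^{\infty}\delta\bigl(\{e: a_e+v_e\le\tau\}\bigr)\,d\tau .\tag{2}$$

**Lemma 1** *Let $w,w'\in\mathbb R^E$.*

*(i) If $e\in T(w)$ and $w'_e-w_e\le w'_f-w_f$ for all $f$, then $e\in T(w')$.*

*(ii) If $H\subseteq E$ and $w'_e-w_e\ge w'_f-w_f$ for all $e\in H$ and $f\notin H$, then $|T(w')\cap H|\le|T(w)\cap H|$.*

*(iii) Fix $J\subseteq E$. For $Y\subseteq E\setminus J$, let $X(Y)$ be the set of edges $e\in J$ that are not spanned by $Y$ together with the edges of $J$ preceding $e$ under $w$. Then $X(T(w)\setminus J)=T(w)\cap J$, and $|X(Y)\triangle X(Y')|\le|Y\triangle Y'|$ for all $Y,Y'\subseteq E\setminus J$.*

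**Proof.** (i) Every edge that precedes $e$ under $w'$ also precedes it under $w$.

(ii) After adding a constant to $w'$, we have $w'\ge w$ on $H$ and $w'\le w$ elsewhere. Let $w''$ agree with $w'$ on $H$ and with $w$ elsewhere. By (i), $T(w)\setminus H\subseteq T(w'')$ and $T(w')\cap H\subseteq T(w'')$. All spanning trees have the same size, so $|T(w')\cap H|\le|T(w'')\cap H|\le|T(w)\cap H|$.

(iii) We have $|X(Y)|=\operatorname{rank}(Y\cup J)-\operatorname{rank}(Y)$. Each edge of $J\setminus T(w)$ is spanned by the edges of $T(w)$ preceding it. Thus $X(T(w)\setminus J)\subseteq T(w)\cap J$, and the two sets have the same size. Adding one edge to $Y$ can only shrink $X(Y)$, and by the size formula it removes at most one element. This gives the inequality. //

The next lemma is the main one. It compares the optimal tree inside a band with the tree obtained when every edge outside the band is held in its original state.

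**Lemma 2** *Let $T=T(a)$ and $T'=T(a+sb)$, where $s\ge0$. For a real number $x$, put*

$$H_x=\{e:b_e\ge x\},\qquad \nu(x)=|T\cap H_x|-|T'\cap H_x|.$$

*Then $\nu(x)\ge0$. If $x<y$, $J=H_x\setminus H_y$, and $X$ is the greedy tree of $G_J$ for the weights $a+sb$, then*

$$|X\triangle(T'\cap J)|\le2\nu(x)+2\nu(y).$$

**Proof.** Define $b^1_e=\min\{b_e,y\}$ and $b^2_e=\max\{b^1_e,x\}$, and let $T^i=T(a+sb^i)$ for $i=1,2$. Both $b^i_e$ and $b_e-b^i_e$ are nondecreasing functions of $b_e$. Lemma 1(ii) therefore gives, for every real $t$,

$$|T\cap H_t|\ \ge\ |T^i\cap H_t|\ \ge\ |T'\cap H_t| .\tag{3}$$

In particular, $\nu(t)\ge0$, and any two of the trees $T,T^1,T^2,T'$ meet $H_t$ in sets whose sizes differ by at most $\nu(t)$. The same holds for $E\setminus H_t$.

Passing from $b^1$ to $b$ raises weights only in $H_y$. Passing from $b^1$ to $b^2$ raises weights only outside $H_x$. By Lemma 1(i),

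$$T^1\setminus H_y\subseteq T'\setminus H_y,\qquad T^1\cap H_x\subseteq T^2\cap H_x .$$

By (3), the two differences have at most $\nu(y)$ and $\nu(x)$ elements respectively. Hence

$$|(T'\triangle T^2)\cap J|\le\nu(x)+\nu(y).\tag{4}$$

The entries of $b^2$ lie in $[x,y]$. They equal $x$ outside $H_x$ and $y$ on $H_y$. Applying Lemma 1(i) in both directions between $a$ and $a+sb^2$, we obtain

$$T\setminus H_x\subseteq T^2\setminus H_x,\qquad T^2\cap H_y\subseteq T\cap H_y .$$

By (3) again, $|(T\setminus J)\triangle(T^2\setminus J)|\le\nu(x)+\nu(y)$.

Now apply Lemma 1(iii) with $w=a+sb^2$, which agrees with $a+sb$ on $J$. We have $X(T\setminus J)=X$ and $X(T^2\setminus J)=T^2\cap J$. Therefore $|X\triangle(T^2\cap J)|\le\nu(x)+\nu(y)$. Together with (4), this proves the lemma. //

For randomly shifted bands, the values of $\nu$ at the boundaries are small on average. This controls the effect of Step E1.

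**Lemma 3** *Let $R'$ be the regret of the graph $G'$ formed in Step E1.*

*(i) $R'(b)\le R(b)$.*

*(ii) Fix $s\in[0,1/2]$, and put $r(\eta)=R(sb+\eta\chi)$ and $\rho(\eta)=R'(sb+\eta\chi)$. For $0\le\eta_1\le\eta_2$,*

$$\mathbb E\,\Bigl|\bigl(r(\eta_1)-r(\eta_2)\bigr)-\bigl(\rho(\eta_1)-\rho(\eta_2)\bigr)\Bigr|\le\frac{8\,\eta_2\,R(b)}{\theta}.$$

**Proof.** (i) For vectors $v$ and $v'$, the sets in (2) for $\max\{v,v'\}$ and $\min\{v,v'\}$ are the intersection and the union of those for $v$ and $v'$. Submodularity of $\delta$ gives

$$R(\max\{v,v'\})+R(\min\{v,v'\})\le R(v)+R(v').$$

If $v'$ is constant, the last term is zero. For a band $J=H_x\setminus H_{x+\theta}$, let $b^J$ be $b$ with its entries truncated to $[x,x+\theta]$. Applying the inequality at the band boundaries in increasing order, we get $\sum_JR(b^J)\le R(b)$.

If $X$ is a spanning tree of $G_J$, then $X\cup(T\setminus J)$ is a spanning tree of $G$ that differs from $T$ only on $J$. Since $b^J=b$ on $J$, the regret of $b$ in $G_J$ is at most $R(b^J)$. Summing over the bands proves (i).

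(ii) Fix $\eta\ge0$. Let $T'$ and $T''$ be the greedy trees of $G$ and $G'$ for $a+sb+\eta\chi$. Since $T'$ is optimal, $(a+sb)(T)\ge(a+sb)(T')$. Thus

$$R(b)\ge(a+b)(T)-(a+b)(T')\ge(1-s)\bigl(b(T)-b(T')\bigr).$$

By Lemma 1(i), $T(a+\eta\chi)=T$, so Lemma 2 applies with $a+\eta\chi$ in place of $a$. As $b$ is integral and $|T|=|T'|$,

$$\sum_{x\in\mathbb Z}\nu(x)=b(T)-b(T')\le2R(b).$$

Summing Lemma 2 over the bands gives $|T'\triangle T''|\le4\sum_{j\in\mathbb Z}\nu(\xi+j\theta)$. The function $\nu$ does not depend on $\xi$, and each integer is a boundary with probability $1/\theta$. Hence

$$\mathbb E\,|T'\triangle T''|\le 8R(b)/\theta.$$

By (1), the functions $r$ and $\rho$ are piecewise linear. Except at finitely many points, their derivatives at $\eta$ are $-|T'\setminus T|$ and $-|T''\setminus T|$, which differ by at most $|T'\triangle T''|$. Integration over $[\eta_1,\eta_2]$ proves (ii). //

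Splitting along bands may lose a large part of the regret. The lemma shows that it nearly preserves the change in regret over a range of penalties much smaller than the band width. This is why ESTIMATE uses a different width for each range of penalties.

We turn to NARROW.

**Lemma 4** *Let $R$ and $R''$ be the regrets before and after Step N1. Then $R''(v)\le R(v)$ for every $v$. For each fixed $v\in[0,2\theta]^E$,*

$$\mathbb E\,[R(v)-R''(v)]\le2R(v)/k.$$

**Proof.** Consider a slab $J=\{e:y\le a_e<y+k\theta\}$, and let $B=\{e:a_e<y\}$. The forest $T\cap B$ spans $B$, and $T\cap(B\cup J)$ spans $B\cup J$. The remaining edges of $T$ therefore stay a forest when $B\cup J$ is contracted. It follows that the rank in $G_J$ of a set $X\subseteq J$ is

$$\operatorname{rank}\bigl(X\cup(T\setminus J)\bigr)-|T\setminus J|=\operatorname{rank}(X\cup B)-\operatorname{rank}(B).$$

Taking the slabs in increasing order, we see that every spanning tree of the split graph is a spanning tree of $G$. This proves $R''\le R$.

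The rank formula also shows that the function $\delta$ of $G_J$ takes the value $\delta(X\cup B)$ at $X$. If $y+2\theta\le\tau<y+k\theta$, the set $\{e:a_e+v_e\le\tau\}$ contains $B$ and is contained in $B\cup J$. For these $\tau$, the integrand of (2) is the same for $G_J$ as for $G$.

All integrands are nonnegative. Hence $R(v)-R''(v)$ is at most the part of the integral (2) over the intervals $[y,y+2\theta)$, where $y$ ranges over the slab boundaries. A fixed $\tau$ lies in one of these intervals with probability $2/k$. //

**Lemma 5** *Suppose that $T(w^0)=T$, that $\kappa=|\hat T\setminus T|\ge1$, and that there are at most $t$ types. Then $K$ is connected, has at least two nodes, and has at most $10\kappa t^2$ edges. For $0\le s\le1$, the weight of a minimum spanning tree of $K$ under $w^s$ is $F(w^s)-w^s(A)$.*

**Proof.** The first edge of any cut belongs to the greedy tree. An edge that is first in a cut under both $w^0$ and $w^1$ is first in it under every $w^s$ with $0\le s\le1$. We exhibit such a cut for each $e\in A$.

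If $e$ is pendant, take the unmarked component created by its removal. No edge of $T\triangle\hat T$ touches this component. Its cut therefore meets both $T$ and $\hat T$ only in $e$, and $e$ is first in the cut under $w^0$ and $w^1$.

Otherwise, the path containing $e$ also contains a higher numbered edge $f$ of the same type. Take the component of $(T\cap\hat T)\setminus\{e,f\}$ that lies between them. It has no marked node, so its cut meets both trees exactly in $\{e,f\}$. Since $e$ always precedes $f$, the edge $e$ is first in the cut under $w^0$ and $w^1$.

Thus $A\subseteq T(w^s)$, and contracting $A$ lowers the optimal value by $w^s(A)$. Each edge deleted afterwards is spanned by retained edges of the same type. The deletions therefore preserve connectivity and the optimal value.

There are at most $4\kappa$ marked nodes. The forest of nonpendant edges has at most $4\kappa$ leaves, and so at most $4\kappa$ nodes of degree three or more. It is cut into at most $8\kappa$ paths. Hence $1\le|T\setminus A|\le\kappa+8\kappa t$, and $K$ has between $2$ and $10\kappa t$ nodes. Its edge set is a union of at most $t$ forests. //

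The size of $K$ is bounded in terms of the number of exchanges and the number of types. This is what makes sampling sufficiently accurate.

**Lemma 6** *Suppose that the input of NARROW satisfies $R(b)\le\mu$ and $\eta\in\{\theta/k,\theta/k^2\}$. The procedure takes expected time $\mathrm O(m)$. For each $s\in S$, its output differs from $R(sb+\eta\chi)$ by $\mathrm O(\mu/k)$ in expected absolute value.*

**Proof.** The vector $sb+\eta\chi$ lies in $[0,2\theta]^E$. By Lemma 4, Step N1 causes an expected error of at most $2\mu/k$ and preserves the inequality $R(b)\le\mu$. In the rest of the proof, all quantities refer to the instance after Step N1. Put $r(\zeta)=R(sb+\zeta\chi)$.

For $0\le s\le1$, rounding lowers each entry of $a+sb$ by an amount in $[0,2\varepsilon)$. It therefore changes the term of a tree $T'$ in (1) by at most $2\varepsilon|T'\setminus T|$. Since $\eta\ge k\varepsilon\ge4\varepsilon$, this has three consequences.

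First, every tree other than $T$ is strictly heavier than $T$ under $w^0$. Thus $T(w^0)=T$.

Second, with $\kappa=|\hat T\setminus T|$, we have $0\le w^1(T)-w^1(\hat T)\le\mu-(\eta-2\varepsilon)\kappa$. Thus

$$\kappa\le2\mu/\eta\le2k^2\mu/\theta.\tag{5}$$

Third, the rounded regret $\bar R_s=w^s(T)-F(w^s)$ lies between $r(\eta+2\varepsilon)$ and $r(\eta-2\varepsilon)$. The function $r$ is convex, nonincreasing and nonnegative, with $r(0)\le\mu$. Hence

$$|\bar R_s-r(\eta)|\le r(\eta-2\varepsilon)-r(\eta+2\varepsilon)\le\frac{4\varepsilon\mu}{\eta+2\varepsilon}\le\frac{4\mu}{k}.$$

It remains to compare the output with $\bar R_s$. If $\kappa=0$, then $T$ is optimal for $w^0$ and $w^1$, so $\bar R_s=0$ and the output is exact.

Suppose that $\kappa\ge1$. There are at most $2k^4$ values of $w^0_e$ and $k^3$ values of $\bar b_e$, so Lemma 5 applies with $t=2k^7$. With (5) it gives

$$m'W\le 40\kappa k^{14}\cdot2k\theta\le160k^{17}\mu.\tag{6}$$

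For $s\in S$, the weights $w^s_e$ are integers in $[0,W)$. Let $N(\tau)$ be the number of components of the subgraph of $K$ formed by all nodes and the edges with $w^s_e\le\tau$. A minimum spanning tree of $K$ has exactly $N(\tau)-1$ edges heavier than $\tau$. By Lemma 5,

$$\bar R_s=w^s(T\setminus A)-\sum_{\tau=0}^{W-1}\bigl(N(\tau)-1\bigr).$$

For a fixed $\tau$, each component of volume at most $L$ contributes exactly $1/(2m')$ to the probability that a trial records $1$. At most $2m'/L$ components have larger volume. The bias of the output is therefore at most $2m'W/L$. The standard deviation of $Y_s$ is at most $1/L$. By (6), the expected distance between the output and $\bar R_s$ is at most

$$4m'W/L\le640\mu/k.$$

Steps N1 to N4 consist of one splitting, one minimum spanning tree computation, groupings by integer keys and graph searches. They take expected time $\mathrm O(m)$. A trial takes expected time $\mathrm O(L)$, because the edges at a node are scanned only while the volume reached is at most $L$. All trials together take expected time $\mathrm O(kL^3)=\mathrm O(k^{55})=\mathrm O(m)$. //

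**Lemma 7** *If $R(b)\le\mu$, then ESTIMATE takes expected time $\mathrm O(m)$. For each $s\in S$, its output differs from $R(sb)$ by $\mathrm O(\mu/k)$ in expected absolute value.*

**Proof.** Put $r(\eta)=R(sb+\eta\chi)$ and $h_i=\mu/k^i$. Since $r(0)\le\mu$ and every tree other than $T$ pays the penalty at least once, (1) gives $r(h_0)=0$. It also gives $0\le r(0)-r(h_{111})\le mh_{111}\le\mu/k$. Up to an error of $\mu/k$, therefore, $R(sb)$ equals

$$\sum_{i=0}^{110}\bigl(r(h_{i+1})-r(h_i)\bigr).$$

Consider the $i$th term, for which $\theta=kh_i$. By Lemma 3(ii), passing from $G$ to $G'$ changes it by at most $8\mu/k$ in expected absolute value. Replacing $b$ by $b'$ adds a constant on each band, and so changes no regret in $G'$. By Lemma 3(i), $R'(b')\le\mu$ for every choice of $\xi$.

Thus Lemma 6 applies to both calls in Step E2, and $D_i(s)$ estimates the $i$th term with expected absolute error $\mathrm O(\mu/k)$. The number of terms is constant. //

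We now return to SEARCH. An iteration is *successful* if it replaces the interval in Step 5.

**Lemma 8** *Whatever happened earlier, an iteration that reaches Step 3 is successful with probability at least $1/2$.*

**Proof.** By Lemma 7, $\mathbb E\,|\tilde z_j-z(\lambda_j)|=\mathrm O(\mu/q^4)$. Markov's inequality and a union bound show that all $q+1$ errors are at most $\Delta=\mu/q^2$ with probability $1-\mathrm O(1/q)$. This is at least $1/2$, since $m$ is large.

Assume that this event occurs. Since $z(l)\ge0>z(u)$, the indices $j_1$ and $j_2$ exist. We have $z(\lambda_j)>0$ for $0\le j<j_1$ and $z(\lambda_j)<0$ for $j_2<j\le q$. Also $z(\lambda_{j_1})\le2\Delta$ and $z(\lambda_{j_2})\ge-2\Delta$. With $g=z$, this gives the following two facts.

(a) $[l',u']\subseteq[\lambda_{j_1-1},\lambda_{j_2+1}]$.

(b) The values $g(\lambda_j)$ for $j_1\le j\le j_2$ differ from one another by at most $4\Delta$.

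Put $\sigma=(u-l)/q$. None of the four points $\lambda_{j_1\pm1},\lambda_{j_2\pm1}$ lies strictly between $l'$ and $u'$. By (a), one of two cases holds.

*Case (i):* $u'-l'\le2\sigma$. Since $d(T_\lambda)$ is nondecreasing, $\mu(l',u')\le2\mu/q$.

*Case (ii):* $[l',u']\subseteq[\lambda_{j_1+1},\lambda_{j_2-1}]$. By concavity and (b), every supergradient of $g$ at $l'$ is at most

$$\frac{g(\lambda_{j_1+1})-g(\lambda_{j_1})}{\sigma}\le\frac{4\Delta}{\sigma}.$$

In the same way, every supergradient at $u'$ is at least $-4\Delta/\sigma$. Hence $d(T_{u'})-d(T_{l'})\le8\Delta/\sigma$, and $\mu(l',u')\le8\Delta q=8\mu/q$. //

The estimates only choose where the linear problems are solved. The interval is always updated from exact values, so a poor estimate costs time but cannot cause a wrong answer.

**Theorem 9** *Let $c,d\in\mathbb Z^E$ have entries of absolute value at most $M$, and suppose that $d(T)>0$ for every spanning tree. On a random access machine with words of $\Theta(\log(mM))$ bits, a minimum ratio spanning tree can be found by a randomized algorithm that is always correct and takes expected time*

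$$\mathrm O\!\left(m\,\frac{\log(mM)}{\log m}\right).$$

*In particular, the expected time is $\mathrm O(m)$ when $M\le m^{\mathrm O(1)}$.*

**Proof.** SEARCH maintains $z(l)\ge0>z(u)$, so $\lambda^*\in[l,u]$. Suppose that it stops. If $d(T_l)=d(T_u)$, then $z$ is linear on $[l,u]$ and $T_l$ is optimal throughout.

Otherwise $d(T_u)-d(T_l)\ge1$, and so $u-l<1/(4M^2)$. The order of the edges changes only at values $(c_e-c_f)/(d_e-d_f)$. Their denominators are at most $2M$ in absolute value, so distinct values differ by at least $1/(4M^2)$. Thus $[l,u]$ contains exactly one such value $\lambda^\circ$. The tree $T_l$ is optimal on $[l,\lambda^\circ]$, and $T_u$ is optimal on $[\lambda^\circ,u]$. In both cases one of the two trees solves $\mathrm Q(\lambda^*)$, and the output is correct.

The initial gap is $\mathrm O(n^2M^2)$. Each successful iteration divides the gap by at least $q/8\ge m^{1/880}$. There are therefore $\mathrm O(\log(mM)/\log m)$ successful iterations. Each multiplies a common denominator of $l$ and $u$ by $q$, so that denominator stays below $(mM)^{\mathrm O(1)}$. It follows that every number used by the algorithm fits in a constant number of words.

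By Lemma 8, the expected number of iterations is $\mathrm O(\log(mM)/\log m)$. By Lemma 7 and [12], each takes expected time $\mathrm O(m)$, conditionally on the earlier ones. //

## 4 Discussions

Lemma 7 does not depend on the ratio objective, and it can be used for other searches on $z$. Let $P$ be the convex hull of the incidence vectors of the spanning trees, and let $\beta$ be an integer that fits in a word. Consider

$$\text{LP:}\quad\text{minimize } cx\quad\text{subject to } dx\le\beta,\ \ x\in P.$$

Its value is the Lagrangian bound for the constrained spanning tree problem, which Ravi and Goemans [19] compute by parametric search.

**Theorem 10** *Let $c,d\in\mathbb Z^E$ have entries of absolute value at most $M$, with no assumption on signs. In the model of Theorem 9, one can solve LP exactly, or find that it is infeasible, in expected time $\mathrm O(m\log(mM)/\log m)$. The solution is a convex combination of at most two spanning trees.*

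**Proof.** If $d(T(c))\le\beta$, then $T(c)$ is optimal. If $F(d)>\beta$, the problem is infeasible. Otherwise start SEARCH with $l=-(2M+1)$ and $u=0$. Under the weights $c-ld$ the edges are ordered by $d_e$ first, so $d(T_l)=F(d)$. We maintain

$$d(T_l)\le\beta<d(T_u).$$

Put $g(\lambda)=z(\lambda)+\beta\lambda$ and $\tilde g_j=\tilde z_j+\beta\lambda_j$, and let $\Gamma=\max_j\tilde g_j$. In Step 4, let $j_1$ and $j_2$ be the least and greatest $j$ with $\tilde g_j\ge\Gamma-2\Delta$. Among the tested points, let $l'$ be the largest with $d(T_{l'})\le\beta$ and $u'$ the smallest with $d(T_{u'})>\beta$.

Suppose that all errors are at most $\Delta$. If $j<j_1$, then $g(\lambda_j)<\Gamma-\Delta$, while $g\ge\Gamma-\Delta$ at some later grid point. The supergradient $\beta-d(T_{\lambda_j})$ of $g$ is therefore positive. Likewise it is negative for $j>j_2$. This proves fact (a) in the proof of Lemma 8. By concavity, $\Gamma-3\Delta\le g(\lambda_j)\le\Gamma+\Delta$ for $j_1\le j\le j_2$, which proves fact (b).

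The rest of that proof and the time analysis of Theorem 9 apply without change. For bounded $m$ we use bisection instead, which at least halves the gap in each step.

At termination, the proof of Theorem 9 shows that $T_l$ and $T_u$ are both optimal at some $\lambda^\circ\le0$. Output the convex combination $x^*$ of their incidence vectors with $dx^*=\beta$. Every feasible $x$ satisfies

$$cx\ \ge\ cx-\lambda^\circ(dx-\beta)\ \ge\ z(\lambda^\circ)+\lambda^\circ\beta\ =\ cx^*.\quad//$$

The results have three limitations. First, the constants are very large, and the algorithm is not a practical replacement for Dinkelbach's. Second, the bound is not strongly polynomial. It improves on the $\mathrm O(m\log m)$ bound of parametric search when $\log M=o(\log^2m)$, and we have not proved linear time for arbitrary weights. Third, the sampling step uses randomization, and we do not know whether a deterministic algorithm can match the bound.

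Lemmas 1 to 4 use only the greedy algorithm and the rank function, so their proofs hold for every matroid. The graph structure is used for fast minimum spanning trees, for splitting, for the contraction in Lemma 5, and for counting components by sampling. Extending the running time to another class of matroids would require substitutes for these four operations.
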